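\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}_x}
\newcommand{\Ez}{\mathbf{E}_0}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Locally arbitrary stopping sets for L\'evy processes\\ with a fixed polynomial reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dichotomy is proved for the discounted optimal stopping of L\'evy processes with reward $p(x^+)$, where the polynomial $p$ vanishes at $0$ and is positive on $(0,\infty)$. If $\log p$ is concave, the stopping set is known to be a half-line. We show that otherwise there is an interval $I$ such that, for every open $U\subset I$, some jump diffusion has a stopping set of the form $[a,\infty)\setminus U$. All these processes can be given the same law of the maximum, and hence the same averaging polynomial. The second alternative occurs for certain cubics and for $x+x^5$, and never in degree two. Thus the monotonicity hypothesis in a theorem of Mordecki and Mishura cannot be dropped even if any finite number of thresholds is allowed. A quintic example shows that their other hypothesis is not decided by finitely many moments of the maximum.
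\end{abstract}

{Keywords: Optimal stopping, L\'evy processes, polynomial rewards, stopping set}

{AMS MSC: 60G40, 60G51}

\section{Introduction}

The link between optimal stopping and the maximum of a process goes back to \cite{dlt} for random walks and to \cite{m02} for L\'evy processes. For the rewards $(x^+)^n$, \cite{ns} and \cite{ks} showed that one should stop above a root of an Appell polynomial of the maximum, and \cite{mt} studied more general polynomials for random walks. \cite{surya} and \cite{cst} explained such results by writing the reward as the expectation of an \emph{averaging function} of the maximum. On this basis \cite{mm} treated a general polynomial of degree $n$. Its averaging function is a polynomial $P$, computed from $n$ moments of the maximum. The largest root of $P$ is an optimal threshold under two hypotheses: $P$ is non-decreasing above that root, and the payoff of the threshold rule dominates the reward below it.

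The rewards that always lead to a threshold have since been identified. \cite{ly} proved that increasing log-concave rewards have one-sided solutions for general L\'evy processes. Conversely, by \cite{hly}, any other reward fails to have a one-sided solution for some Brownian motion with drift. Methods for problems with several thresholds were proposed by \cite{bog}, \cite{mo} and, for spectrally negative processes, \cite{ek}, who give examples whose continuation region has several components. These works do not say how complicated the solution can be when the reward is a given polynomial. For Brownian motion with drift, the number of thresholds is bounded in terms of the degree: each bounded continuation interval must contain a point where the reward fails to be superharmonic. One might therefore hope to extend the theorem of Mordecki and Mishura to all polynomials, with finitely many thresholds computed from the law of the maximum.

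Our first purpose is to show that no such extension exists. Let $p$ vanish at $0$ and be positive on $(0,\infty)$, and let the discount rate be positive. If $p$ is not log-concave, then any open subset of a certain interval can be cut out of the stopping half-line by a suitable choice of the process (Theorems \ref{th:one} and \ref{th:two}). The processes have a Gaussian part, exponential upward jumps and a smooth density of downward jumps, and their maxima all have the same law. In particular, one cubic produces stopping sets with any number of components, and stopping sets whose boundary has positive Lebesgue measure. Our second purpose is to examine the domination hypothesis. For one quintic, we show that it is not decided by any finite number of moments of the maximum, and that it can hold with equality on any compact subset of a small interval (Proposition \ref{prop:quintic}).

When the operator is fixed and a smooth reward may be chosen, wild contact sets are a familiar feature of obstacle problems; see \cite{sch}. For the thin obstacle problem, \cite{fy} approximate arbitrary compact sets by contact sets of solutions with polynomial growth of increasing order. We borrow from that field the device of prescribing the difference between value and reward. Here, however, the reward is fixed and the unknown is a translation invariant generator. We build it from its two Wiener--Hopf factors, which is the idea of the theory of friends of \cite{vigon}. The use of the factorization in optimal stopping is due to \cite{bl}; see also \cite{ms}. The new point is that, once the ascending factor is fixed, prescribing the value function is a \emph{linear} Volterra equation for the descending factor, and that its solution satisfies the positivity constraints if one starts where a new continuation interval is about to appear.

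Section 2 contains the construction, Section 3 the dichotomy, and Section 4 the examples.

\section{The problem and the main construction}

Let $X$ be a L\'evy process with generator $L$ and exponent $\psi$, so that $\Ez e^{zX_t}=e^{t\psi(z)}$ for $z\in i\R$. We always assume that $-X$ is not a subordinator. Fix $r>0$, and let $M$ be the supremum of $X$ up to an independent exponential time of rate $r$. Let $p$ be a monic polynomial of degree $n$ with $p(0)=0$, and put $g(x)=(p(x^+))^+$. The value function and the stopping set are
\[
V(x)=\sup_\tau \E e^{-r\tau}g(X_\tau),\qquad S=\{x\colon V(x)=g(x)\},
\]
where discounted quantities are taken to be zero on $\{\tau=\infty\}$. We write $\tau_S=\inf\{t\ge0\colon X_t\in S\}$.

If $\Ez M^n<\infty$, the averaging polynomial $P$ is defined by $\E P(M)=p(x)$. Let $x^*$ be its largest root. By Lemma 1 and Theorem 2 of \cite{mm}, stopping on entering $[x^*,\infty)$ yields $W(x)=\E P(M)\ind_{\{M\ge x^*\}}$, and $V=W$ provided that
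\begin{align}
&P\text{ is non-decreasing on }[x^*,\infty),\tag{H1}\\
&W\ge g\text{ on }(-\infty,x^*).\tag{H2}
\end{align}

For $0\le\eps<\kappa<\theta$ put
\[
b_\eps(z)=\frac{(1-\eps z)(1-\theta z)}{1-\kappa z},
\]
and let $\Lambda_\eps$ be the law with $\int e^{zy}\Lambda_\eps(dy)=1/b_\eps(z)$. It is a mixture of exponential laws with means $\theta$ and $\eps$, with weights $(\theta-\kappa)/(\theta-\eps)$ and $(\kappa-\eps)/(\theta-\eps)$. For $\eps=0$ the second component is an atom at zero. These are the laws of the maxima of Kou processes. With $D=d/dx$, the averaging polynomial for $\Lambda_\eps$ is
\[
P_\eps=b_\eps(D)p=P_0-\eps P_0'.
\]
We say that $X$ is of \emph{Kou type} if it is the sum of a drift, a Brownian motion with variance $\sigma^2\ge0$, and a compound Poisson process whose L\'evy density is exponential on $(0,\infty)$, and on $(-\infty,0]$ is positive, $C^\infty$, and exponential outside a bounded set.

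\begin{theorem}\label{th:one}
Let $0<\kappa<\theta$. Suppose that, for some $x^*>0$,
\begin{equation}\label{eq:sign}
P_0<0\text{ on }[0,x^*),\qquad P_0>0\text{ on }(x^*,\infty),\qquad P_0'(x^*)>0,
\end{equation}
and that $P_0$ does not satisfy {\rm(H1)}. Then there are $\eps_0\in(0,\kappa)$ and a non-degenerate compact interval $I\subset(x^*,\infty)$ with the following property. For every $\eps\in[0,\eps_0]$, every $r>0$ and every open set $U$ of the real line contained in $I$, there is a process of Kou type such that:
\begin{itemize}
\item[\rm(a)] started at $0$, its maximum $M$ has law $\Lambda_\eps$, and $\sigma>0$ if $\eps>0$;
\item[\rm(b)] $S=[a,\infty)\setminus U$ for some $a\in(0,\min I)$, and $\tau_S$ is optimal;
\item[\rm(c)] $V$ is $C^\infty$ on $(a,\infty)$, and $(r-L)V>0$ in the interior of $S$.
\end{itemize}
\end{theorem}

\begin{remark}
Under \eqref{eq:sign}, hypothesis {\rm(H2)} is automatic for the law $\Lambda_0$, because $W\geq0$ and $W(x)\ge\E P_0(M)=p(x)$ for $x\ge0$. In this situation {\rm(H1)} is therefore the exact dividing line. If it holds, the same threshold is optimal for all processes whose maximum has law $\Lambda_0$. If it fails, these processes realize every $U\subset I$, including $U=\emptyset$.
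\end{remark}

The proof uses three lemmas. The first produces processes with a given maximum, the second is a verification result, and the third solves the equation that connects them. Put $m=\theta/\kappa$ and $\ell=(m-1)(1-\eps/\kappa)>0$. Then
\[
b_\eps(z)=1+\ell-\eps mz-\frac{\ell}{1-\kappa z},
\]
which is the symbol of the operator
\[
B_\eps f=(1+\ell)f-\eps mf'-\ell Rf,\qquad Rf(x)=\int_0^\infty f(x+\kappa y)e^{-y}dy.
\]
Note that $B_\eps f(x)$ depends only on the values of $f$ on $[x,\infty)$. We call $\nu\in C^\infty[0,\infty)$ \emph{$\eps$-admissible} if it is a multiple of a decaying exponential for large arguments and
\[
\nu>0,\qquad B_\eps\nu>0,\qquad \int_0^\infty\nu(y)dy<1.
\]
For such $\nu$ we set $(f*\nu)(x)=\int_0^\infty f(x-y)\nu(y)dy$ and
\[
\hat Bf=f+\eps f'-f*\nu.
\]
The symbol of $\hat B$ is $\hat b(z)=1+\eps z-\tilde\nu(z)$, where $\tilde\nu(z)=\int_0^\infty e^{-zy}\nu(y)dy$.

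These operators, as well as $f\mapsto\int f(\cdot+y)\Lambda_\eps(dy)$, are built from derivatives and convolutions with measures having exponential tails. Identities between their symbols therefore give identities between the operators on functions of polynomial growth. These hold in the sense of distributions, and hence pointwise on open sets where both sides are continuous.

\begin{lemma}\label{lem:process}
Let $\nu$ be $\eps$-admissible and $r=1-\int_0^\infty\nu$. Then $L=r-\hat BB_\eps$ generates a process of Kou type, with $\sigma^2=2\eps^2m$, whose maximum at rate $r$ has law $\Lambda_\eps$. For $\eps=0$ the process is compound Poisson.
\end{lemma}

\begin{proof}
Let $\pi=B_\eps\nu$. From $\kappa(R\nu)'=R\nu-\nu$ and $\kappa R\nu(0)=\tilde\nu(1/\kappa)$ we obtain
\[
\tilde\pi(z)=b_\eps(z)\tilde\nu(z)+\eps m\nu(0)+\frac{\ell\,\tilde\nu(1/\kappa)}{1-\kappa z}.
\]
Insert this in $\psi:=r-b_\eps\hat b$, and determine the constant term from $\psi(0)=0$. The result is
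\[
\psi(z)=\eps^2mz^2+\eps(m-1-\ell)z+\ell\,\hat b(1/\kappa)\Big(\frac1{1-\kappa z}-1\Big)+\int_0^\infty(e^{-zy}-1)\pi(y)dy.
\]
As $\hat b(1/\kappa)\ge r>0$ and $\pi>0$, this is the exponent of a process of Kou type.

For $s\ge0$, both $b_\eps(-s)$ and $\hat b(s)$ are Laplace exponents of killed subordinators, with killing rates $1$ and $r$. Hence the two factors in
\[
\frac r{r-\psi(z)}=\frac1{b_\eps(z)}\cdot\frac r{\hat b(z)}
\]
are transforms of infinitely divisible laws with zero drift, carried by $[0,\infty)$ and $(-\infty,0]$ respectively. Such a factorization is unique, and its first factor is the transform of $M$ \citep[Section 45]{sato}.
\end{proof}

\begin{lemma}\label{lem:verify}
Let $X$ and $r$ be as in Lemma \ref{lem:process}. Let $a>0$, let $\varphi\ge0$ be smooth with compact support in $(a,\infty)$, and put $U=\{\varphi>0\}$. Suppose that $Q=B_\eps(p+\varphi)$ is negative on $[0,a)$ and positive on $(a,\infty)$. Define $G=Q\ind_{[a,\infty)}$ and $\mu=\hat BG$, using the right derivative at $a$. If $\mu\ge0$ everywhere and $\mu=0$ on $U$, then
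\[
V(x)=\E G(M),\qquad S=[a,\infty)\setminus U,
\]
and $\tau_S$ is optimal. Moreover $V=p+\varphi$ on $[a,\infty)$, and $(r-L)V=\mu$ off $a$.
\end{lemma}

\begin{proof}
Let $F(x)=\E G(M)$, which is strictly positive. Since $\E Q(M)=p(x)+\varphi(x)$, we have $F=p+\varphi$ on $[a,\infty)$. For $0\le x<a$,
\[
F(x)-p(x)=-\E Q(M)\ind_{\{M<a\}}>0.
\]
So $F\ge g$ on $\R$, with equality exactly on the closed set $\Sigma=[a,\infty)\setminus U$. Also $B_\eps F=G$, whence $(r-L)F=\mu$ off $a$, and at $a$ too if $\eps=0$. The function $\mu$ vanishes outside $\Sigma$.

If $\eps>0$, then $F$ is $C^1$ with a locally Lipschitz derivative, and is smooth off $a$. If $\eps=0$, then $F$ is continuous and $X$ is compound Poisson. In both cases It\^o's formula shows that
\[
e^{-rt}F(X_t)+\int_0^te^{-rs}\mu(X_s)ds
\]
is a local martingale. Now $F$ and $\mu$ are bounded by $C(1+x^+)^n$, and $\E\sup_{s\le t}(X_s^+)^n$ grows at most polynomially in $t$. So the local martingale is dominated by an integrable variable, and $e^{-rt}F(X_t)\to0$. For every stopping time $\tau$ it follows that
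\begin{equation}\label{eq:loss}
\E e^{-r\tau}g(X_\tau)=F(x)-\E\int_0^\tau e^{-rs}\mu(X_s)ds-\E e^{-r\tau}(F-g)(X_\tau).
\end{equation}
Both subtracted terms are non-negative, and both vanish when $\tau$ is the entrance time of $\Sigma$. Thus $V=F$ and $S=\Sigma$.
\end{proof}

\begin{lemma}\label{lem:volterra}
Let $k,w\in C^\infty[0,T]$ satisfy $k(0)=0$, $k'(0)>0$ and $w(0)=w'(0)=0$. There is $v\in C^\infty[0,T]$ with $\int_0^tk(t-y)v(y)dy=w(t)$ on $[0,T]$ and
\[
\big\|v-w''/k'(0)\big\|_\infty\le C\|w''\|_{L^1},\qquad \|v\|_{C^1}\le C\|w\|_{C^3}.
\]
Here $C$ depends only on upper bounds for $T$, $1/k'(0)$ and $\|k\|_{C^2}$.
\end{lemma}

\begin{proof}
In view of the conditions at $0$, the equation is equivalent to its second derivative,
\[
k'(0)v(t)+\int_0^tk''(t-y)v(y)dy=w''(t).
\]
This Volterra equation of the second kind has a unique solution, which is smooth. The function $d=v-w''/k'(0)$ satisfies $|d(t)|\le C\|w''\|_{L^1}+C\int_0^t|d|$, and Gronwall's inequality gives the first bound. The second follows in the same way, because $v'$ solves the same equation with right-hand side $w'''-v(0)k''$.
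\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Replacing $(X_t,r)$ by $(X_{st},sr)$, with $s>0$, changes neither $V$ nor the law of $M$. So it suffices to construct each process for some $r>0$. All cutoff functions below are smooth and take values in $[0,1]$.

\smallskip\noindent\emph{Step 1: a Kou process for which $\mu$ touches zero.}
Let $G_0=P_0\ind_{[x^*,\infty)}$, and choose $x_1>x^*$ with $P_0'(x_1)<0$. Put $H(x)=\int_0^\infty G_0(x-y)\gamma e^{-\gamma y}dy$. As $\gamma\to\infty$,
\[
\gamma\big(H(x_1)-G_0(x_1)\big)=-\int_0^\infty G_0'(x_1-y)\gamma e^{-\gamma y}dy\longrightarrow-P_0'(x_1)>0.
\]
Fix $\gamma$ with $H(x_1)>G_0(x_1)$. On $(x^*,\infty)$, the function $H$ is a monic polynomial of degree $n$ plus a multiple of $e^{-\gamma x}$. The ratio $H/G_0$ tends to $0$ at $x^*$ and to $1$ at infinity. It therefore attains a maximum $1/\lambda>1$ at some $c>x^*$. Define
\[
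\nu_0(y)=\lambda\gamma e^{-\gamma y},\qquad\mu_0=G_0-G_0*\nu_0.
\]
Then $\int\nu_0<1$ and $B_\eps\nu_0=b_\eps(-\gamma)\nu_0\ge\nu_0$. Also $\mu_0\ge0$ and $\mu_0(c)=0$. Since $\mu_0$ is real analytic on $(x^*,\infty)$ and has a minimum at $c$, it is convex on some interval $J=[c-2h,c+2h]\subset(x^*,\infty)$.

Choose $\alpha\in(x^*,c-2h)$ and $\beta>c+2h+1$ such that
\begin{equation}\label{eq:record}
P_0'>0\text{ on }[x^*,\alpha]\cup[\beta-1,\infty),\qquad P_0(\beta)>\max_{[x^*,\beta-1]}P_0.
\end{equation}
Fix a cutoff $\xi$ on $[0,\infty)$, equal to $1$ on $[0,\beta]$ and supported in $[0,\beta+1)$.

\smallskip\noindent\emph{Step 2: the zero is spread over an interval.}
Let $\zeta$ be a cutoff supported in $J$ and equal to $1$ on $[c-h,c+h]$. For $0<\delta<h/2$, let $\chi_\delta$ be a cutoff supported in $[c-2\delta,c+2\delta]$ and equal to $1$ on $I=[c-\delta,c+\delta]$. Define $f_\delta$ on $J$ by
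\[
f_\delta''=\chi_\delta\mu_0'',\qquad f_\delta(c)=f_\delta'(c)=0,
\]
and put $w_\delta=\zeta f_\delta$. On $J$ we have $0\le f_\delta''\le\mu_0''$ and $|f_\delta|+|f_\delta'|\le C\delta$, with $C$ independent of $\delta$. As $\mu_0(c)=\mu_0'(c)=0$, this gives
\[
0\le w_\delta\le\mu_0,\qquad w_\delta=\mu_0\text{ on }I,\qquad w_\delta''\ge-C\delta,\qquad\|w_\delta''\|_{L^1}\le C\delta.
\]
Apply Lemma \ref{lem:volterra} with $k=P_0(x^*+\cdot)$, $w=w_\delta(x^*+\cdot)$ and $T=\beta+1$. The solution $v_\delta$ need not be uniformly small, but it satisfies
\[
v_\delta\ge-C\delta,\qquad\|v_\delta\|_{L^1}\le C\delta.
\]
Since $|Rf|\le\|f\|_{L^1}/\kappa$, we also get $B_0(\xi v_\delta)\ge-C\delta$. Both $\xi v_\delta$ and $B_0(\xi v_\delta)$ vanish beyond $\beta+1$, and $\nu_0$ is bounded away from zero on $[0,\beta+1]$. Hence $\nu_1=\nu_0+\xi v_\delta$ is $0$-admissible for small $\delta$. We fix such a $\delta$, and with it the interval $I$. The function $\mu_1=G_0-G_0*\nu_1$ equals $\mu_0-w_\delta$ on $[x^*,\beta]$, so
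\begin{equation}\label{eq:flat}
\mu_1\ge0\text{ on }[\alpha,\beta],\qquad\mu_1=0\text{ on }I.
\end{equation}

\smallskip\noindent\emph{Step 3: the set $U$ is inserted.}
Choose smooth functions $\varphi,\omega\ge0$ with
\[
\{\varphi>0\}=U,\qquad\{\omega>0\}=\R\setminus\overline U.
\]
After multiplication by small constants, $\|\varphi\|_{C^5}\le\eps_0$ and $\|\omega\|_{C^3[0,\beta+1]}\le\eps_0$. The limits below are taken as $\eps_0\to0$, and are uniform in $U$ and in $\eps\in[0,\eps_0]$.

The function
\[
Q=B_\eps(p+\varphi)=P_0-\eps P_0'+B_\eps\varphi
\]
tends to $P_0$ in $C^4$ on compact sets. On $[\beta-1,\infty)$ we have $B_\eps\varphi=0$, and $P_0''/P_0'$ is bounded there. So, for small $\eps_0$, conditions \eqref{eq:sign} and \eqref{eq:record} hold with $Q$ in place of $P_0$ and a point $a$ in place of $x^*$, where $a\to x^*$. Put $G=Q\ind_{[a,\infty)}$ and
\[
\Delta=G+\eps G'-G*\nu_1-\mu_1-\omega.
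\]
Fix $\alpha'\in(x^*,\alpha)$, and take $\eps_0$ so small that $a<\alpha'$. For $x\ge\alpha'$ we have $(G*\nu_1)(x)=\int_a^xQ(y)\nu_1(x-y)dy$, where $\nu_1$ is a fixed smooth function. Therefore $\Delta\to0$ in $C^3[\alpha',\beta+1]$.

Let $\zeta_1$ be a fixed cutoff equal to $1$ on $[\alpha,\beta]$ and supported in $(\alpha',\beta+1)$. Apply Lemma \ref{lem:volterra} with $k=Q(a+\cdot)$, $w=(\zeta_1\Delta)(a+\cdot)$ and $T=\beta+1$. Its constant stays bounded, so the solution $v$ tends to $0$ in $C^1$. Define
\[
\nu=\nu_1+\xi v.
\]
On $[0,\beta+1]$ we have $\nu\to\nu_1>0$ and $B_\eps\nu\to B_0\nu_1>0$ uniformly. On $[\beta+1,\infty)$ we have $\nu=\nu_0$ and $B_\eps\nu\ge\nu_0$. We can thus fix $\eps_0$, independently of $U$, so that $\nu$ is $\eps$-admissible. Let $X$ be the process of Lemma \ref{lem:process}. It satisfies (a).

It remains to examine $\mu=G+\eps G'-G*\nu$. On $[\alpha,\beta]$ we have $G*(\xi v)=\Delta$, and so
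\[
\mu=\mu_1+\omega\quad\text{on }[\alpha,\beta].
\]
For $x\in(a,\alpha]\cup[\beta,\infty)$, condition \eqref{eq:record} for $Q$ gives $G'(x)>0$ and $G(x)=\max_{y\le x}G(y)>0$. Hence
\[
\mu(x)\ge\Big(1-\int_0^\infty\nu\Big)G(x)>0.
\]
Finally $\mu=0$ on $(-\infty,a)$ and $\mu(a)=\eps Q'(a)\geq0$. By \eqref{eq:flat}, $\mu$ vanishes on $\overline U$ and is strictly positive on $(a,\infty)\setminus\overline U$. Lemma \ref{lem:verify} now gives (b) and (c).
\end{proof}

\begin{remark}
The complexity of $S$ is not caused by ties between stopping rules. Let $\eps>0$, and let $S$ be the closure of its interior; this allows infinitely many components, and a boundary of positive measure. Then $\tau_S$ is almost surely the only optimal stopping time. Indeed, by \eqref{eq:loss} an optimal $\tau$ satisfies $\tau\ge\tau_S$ and $\int_0^\tau\mu(X_s)ds=0$. Immediately after a finite $\tau_S$ the process moves as a Brownian motion with drift, so it spends positive time in the interior of $S$, where $\mu>0$. This forces $\tau=\tau_S$.
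\end{remark}

Any finite number of components also survives small perturbations of the jumps.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:one}, let $N\ge1$ and $r>0$. There are a process $X$ of Kou type with $\sigma>0$ and a number $\eta>0$ such that the stopping set has at least $N$ components whenever the L\'evy measure of the downward jumps of $X$ is changed by at most $\eta$ in total variation, the other summands of $X$ being kept. In particular, the number of components is unbounded over jump diffusions with rational exponent.
\end{corollary}

\begin{proof}
Take $\eps>0$, and let $U$ consist of $N$ intervals with disjoint closures. Choose $u_1<s_1<\dots<u_N<s_N$ with $u_i\in U$, and compact intervals $J_i$ centred at $s_i$, of positive length and contained in the interior of $S$. Bars will denote the objects of the perturbed process. We have
\[
|(r-\bar L)V-\mu|\le C\eta(1+x^+)^n\quad\text{off }a,
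\]
and $\bar X$ is bounded above by the process without downward jumps. So \eqref{eq:loss} holds for $\bar X$, with the original $F=V$ and $\mu$, up to an error $C\eta$ that is uniform in $\tau$ and in the starting points $u_i,s_i$.

Taking for $\tau$ the entrance time of $\bar X$ into $S$ gives $\bar V(u_i)\ge V(u_i)-C\eta>g(u_i)$ for small $\eta$. Thus $u_i\notin\bar S$.

The entrance time into $\bar S$ is optimal for $\bar X$, since $g$ is continuous and $e^{-rt}g(\bar X_t)$ tends to zero and has an integrable supremum \citep[Chapter 3]{shi}. Suppose that $\bar S$ misses $J_i$. Starting from $s_i$, this optimal time is then at least the exit time from $J_i$. As $\min_{J_i}\mu>0$ and the jump rates are bounded, \eqref{eq:loss} gives $\bar V(s_i)\le g(s_i)-c_0+C\eta$, with $c_0>0$ independent of the perturbation. This is impossible for small $\eta$. So $\bar S$ meets every $J_i$, and has at least $N$ components.

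The last assertion follows because finite mixtures of Erlang densities are $L^1$-dense in the probability densities on $(0,\infty)$.
\end{proof}

\section{A dichotomy for polynomial rewards}

We first record a restriction that holds for all polynomials. It shows that the irregular part of a stopping set must be bounded, as it is in Theorem \ref{th:one}.

\begin{proposition}\label{prop:half}
If $\Ez M^n<\infty$, then $[y,\infty)\subset S\subset(0,\infty)$ for some $y$.
\end{proposition}

\begin{proof}
The second inclusion holds because $V>0$. Choose $y\geq0$ such that $P$ is non-decreasing on $[y,\infty)$ and $P(y)\ge\max_{[0,y]}P^+$. The function $\E P(M\vee y)$ is $r$-excessive, being the expectation of a non-negative non-decreasing function of $M$ \citep[Lemma 2]{mm}. It dominates $g$, and hence $V$, and it equals $g$ on $[y,\infty)$.
\end{proof}

\begin{theorem}\label{th:two}
Let $p$ be a monic polynomial of degree $n$ with $p(0)=0$ and $p>0$ on $(0,\infty)$, and let $r>0$.
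\begin{itemize}
\item[\rm(i)] {\rm(Lin and Yao)} If $\log p$ is concave on $(0,\infty)$, then $S$ is a half-line whenever $\Ez M^n<\infty$.
\item[\rm(ii)] Otherwise the assumptions of Theorem \ref{th:one} hold for some $\kappa$ and $\theta$. In particular, there are a law $\Lambda$ and a non-degenerate compact interval $I$ such that, for every open $U\subset I$, some process of Kou type with $\sigma>0$ has a maximum with law $\Lambda$ and the stopping set $[a,\infty)\setminus U$, where $0<a<\min I$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $g$ is continuous, non-decreasing and log-concave. For such rewards, Corollary 2.1 of \cite{ly} says that the stopping set of a random walk with positive probability of an upward step is $[u,\infty)$ for some $u\in[-\infty,\infty]$. The value $V$ is the increasing limit of the values for the walks $(X_{k2^{-j}})_{k\ge0}$. So $S$ is an intersection of such sets, and it is a half-line by Proposition \ref{prop:half}.

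(ii) The rational function $q=p'/p$ tends to $\infty$ at $0+$ and to $0$ at infinity, and is positive for large $x$. By assumption $q'>0$ somewhere. Let
\[
x_1=\inf\{x>0\colon q'(x)>0\}>0.
\]
Then $q$ is strictly decreasing on $(0,x_1]$. On $[x_1,\infty)$ it attains a maximum $q_0>\max(0,q(x_1))$, at some $x_2>x_1$.

Consider $P^\theta=p-\theta p'=p(1-\theta q)$. For $\theta=1/q_0$ we have $P^\theta(x_1)>0=P^\theta(x_2)$. Fix $\theta$ slightly smaller than $1/q_0$, so that still $P^\theta(x_1)>P^\theta(x_2)$, and so that $1/\theta$ is not one of the finitely many critical values of $q$. Then $P^\theta$ has exactly one positive root $\bar x$. This root is simple, and $\bar x<x_1$.

For $0<\kappa\le\theta/2$,
\begin{equation}\label{eq:P0}
P_0=p-(\theta-\kappa)\sum_{j=1}^n\kappa^{j-1}p^{(j)}.
\end{equation}
These monic polynomials converge to $P^\theta$ as $\kappa\to0$. The origin needs separate attention, since $P^\theta$ may vanish there. Let $k$ be the order of the zero of $p$ at $0$. Choose $x_0\in(0,\bar x)$ such that, on $[0,x_0]$,
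\[
p^{(j)}\ge0\ \ (j<k),\qquad p^{(k)}>0,\qquad p\le\theta p'/4.
\]
For small $\kappa$, the terms with $j>k$ in the sum in \eqref{eq:P0} have total modulus less than $\kappa^{k-1}p^{(k)}/2$ on this interval. The sum then exceeds $p'/2$, and $P_0<p-\theta p'/4\le0$ on $[0,x_0]$.

On $[x_0,\infty)$, continuity of the roots shows that $P_0$ has exactly one root $x^*$ for small $\kappa$, and that it is simple and close to $\bar x$. This gives \eqref{eq:sign}. Finally $x^*<x_1<x_2$ and $P_0(x_1)>P_0(x_2)$ for small $\kappa$, so (H1) fails.
\end{proof}

\begin{remark}
The interval $I$ depends on $p$, and we give no lower bound for its length. We also do not classify polynomials that have positive roots.
\end{remark}

\section{Examples}

Rewards of degree at most two are log-concave. The first example therefore shows that three is the least degree in which case (ii) of Theorem \ref{th:two} occurs.

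\subsection{Example 1: Cubic polynomials}

Let $p(x)=x^3+a_2x^2+a_1x$ be positive on $(0,\infty)$, so that $a_1\ge0$. We have
\[
p'^2-pp''=3x^4+4a_2x^3+2a_2^2x^2+2a_1a_2x+a_1^2.
\]
Thus $p$ is log-concave if $a_2\ge0$. If $a_2<0$, scaling reduces $p$ to $x^3-x^2+sx$ with $s=a_1/a_2^2$, and positivity means $s>1/4$. The expression above becomes
\[
(s-x)^2-x^2(3x-1)(1-x).
\]
For each $x\in(1/3,1)$ this is negative for $s$ in an open interval. The interval varies continuously with $x$, and equals $(1/4,3/4)$ at $x=1/2$. Hence case (ii) holds exactly when
\[
a_2<0\quad\text{and}\quad\frac14<\frac{a_1}{a_2^2}<\max_{1/3\le x\le1}x\Big(1+\sqrt{(3x-1)(1-x)}\Big)\approx1.27.
\]
This range includes the cubic with $a_2=-9/8$ and $a_1=3/8$, which \cite{mm} use to illustrate a one-sided solution for Brownian motion.

For a case with explicit parameters, take the increasing cubic $p(x)=x^3-x^2+x$, with $\theta=1/2$ and $\kappa=1/10$. Then \eqref{eq:P0} gives
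\[
P_0(x)=x^3-\tfrac{11}5x^2+\tfrac{39}{25}x-\tfrac{43}{125},\qquad P_0'(x)=3\big(x-\tfrac35\big)\big(x-\tfrac{13}{15}\big).
\]
Since $P_0(0)<0$ and $P_0(13/15)=22/3375>0$, the only real root is simple and lies in $(0,3/5)$. So Theorem \ref{th:one} and Corollary \ref{cor} apply.

\subsection{Example 2: Sums of two powers}

Let $p(x)=x^j+x^k$ with $1\le j<k$. The reward is convex and increasing, and each summand by itself has a one-sided solution. With $y=x^{k-j}$,
\[
-x^2(1+y)^2(\log p)''=j+\big(j+k-(k-j)^2\big)y+ky^2.
\]
This is non-negative for all $y>0$ if and only if $(k-j)^2\le(\sqrt j+\sqrt k)^2$. So case (i) holds if $\sqrt k-\sqrt j\le1$, and case (ii) holds otherwise. For instance, $x+x^4$ falls under (i), whereas for $x+x^5$ the boundary of the stopping set can contain a Cantor set of positive measure.

\subsection{Example 3: A quintic polynomial and hypothesis (H2)}

Here (H1) will hold throughout. Let $r=1/2$, and consider compound Poisson subordinators whose L\'evy density $\rho$ has mass $1/2$. Write
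\[
T_\rho f(x)=\int_0^\infty f(x+y)\rho(y)dy.
\]
The maximum is a geometric sum of jumps. Its first $N$ moments are therefore determined by those of $\rho$, and the averaging polynomial is $P=2(p-T_\rho p)$.

The reference density is $\rho_0(y)=e^{-2y}$. The operator $T_0=T_{\rho_0}$ leaves $e^x$ invariant. Let
\[
p(x)=1+x+\frac{x^2}2+\frac{x^3}6+c_4x^4+c_5x^5,\qquad c_5=\frac{563-204e}{402}>0,\quad c_4=e-\frac83-c_5.
\]
The coefficients are chosen so that $p(1)=T_0p(1)=e$. Let $z<0$ be the smallest real root of $p$, and let $g=p^+\ind_{[z,\infty)}$. Up to a translation and a positive factor, this is a reward of the form used in Section 2. The polynomial $P=2(p-T_0p)$ vanishes at $1$, and its first five derivatives there are approximately
\[
0.0185,\quad0.158,\quad0.734,\quad1.997,\quad2.529.
\]
They are all positive, so $x^*=1$ and (H1) holds.

\begin{proposition}\label{prop:quintic}
Let $N\ge5$. Consider the subordinators above for which $\rho$ is smooth and positive and has the same moments of orders $0,\dots,N$ as $\rho_0$. They all have the averaging polynomial $P$, and their maxima have the same first $N$ moments.
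\begin{itemize}
\item[\rm(a)] There is $\delta>0$ such that, for every compact $K\subset[-\delta,\delta]$, one of them satisfies {\rm(H2)} and has $S=K\cup[1,\infty)$.
\item[\rm(b)] For another one, {\rm(H2)} fails and the threshold $1$ is not optimal.
\end{itemize}
\end{proposition}

\begin{proof}
The function $e^x-p(x)$ has a zero of order four at $0$ and a zero at $1$. Its integral against $e^{-2x}$ over $(1,\infty)$ vanishes, so it has another zero in $(1,\infty)$. Its sixth derivative is positive, so these are all its zeros, counted with multiplicity. Consequently $u_0=(e^x-p)\ind_{(-\infty,1]}$ is positive on $(-\infty,1)\setminus\{0\}$, has $u_0'(1-)<0$, and satisfies
\[
u_0-T_0u_0=-P/2\quad\text{on }(-\infty,1].
\]

Fix a cutoff $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For small $\delta$ put
\[
u(x)=\big(1-\chi(x/\delta)\big)u_0(x)+\chi(x/\delta)\varphi(x).
\]
In case (a), $\varphi\ge0$ is smooth with zero set $K$. In case (b), $\varphi$ is a negative constant. As $u_0(x)=O(x^4)$ at $0$, we can scale $\varphi$ so that $\|u-u_0\|_{C^2}\le C\delta^2$, with $C$ independent of $K$.

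The function $w=(1-T_0)(u-u_0)$ is smooth, vanishes on $[2\delta,\infty)$, and is $O(\delta^2)$ in $C^2$. Apply Lemma \ref{lem:volterra} on $[0,2-z]$, with kernel $u(1-\cdot)$ and right-hand side $w(1-\cdot)$. Cut the solution off without changing it on $[0,1-z]$. Then add a linear combination of $N+1$ fixed smooth functions, supported in $[2-z,3-z]$ and dual to $1,y,\dots,y^N$, so as to cancel the moments of orders $0,\dots,N$. We obtain a smooth $v$ supported in $[0,3-z]$, with $\|v\|_\infty\le C_N\delta^2$ and $T_vu=w$ on $[z,1]$. For small $\delta$ the density $\rho=\rho_0+v$ is positive, has the required moments, and satisfies
\[
u-T_\rho u=-P/2\quad\text{on }[z,1].
\]

The function $W(x)=\E P(M)\ind_{\{M\ge1\}}$ equals $p$ on $[1,\infty)$. Conditioning on the first jump gives $W=T_\rho W$ on $(-\infty,1)$. Hence $f=W-p-u$ vanishes on $[1,\infty)$ and solves $f=T_\rho f$ on $[z,1)$. Since $\rho$ has mass $1/2$, this forces $f=0$. Thus $W=p+u$ on $[z,\infty)$, and $W>0$ everywhere.

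In case (a) it follows that $W\ge g$, with equality exactly on $K\cup[1,\infty)$, and $V=W$ by the theorem of Mordecki and Mishura. In case (b) we have $W(0)<g(0)$, so stopping at once from $0$ is better than the threshold rule.
\end{proof}

\end{document}
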